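\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Mode Locking and Lower Bounds for the Triangle Algorithm\\ on Linear Systems with a Dominant Singular Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The {\it Triangle Algorithm} of Kalantari, Lau and Zhang solves $Ax=b$ by testing whether $b$ lies in the image under $A$ of a ball of radius $r$. We prove lower bounds for it on solvable systems in which the ratio $K=\sigma_1/\sigma_2$ of the two largest singular values is large. Suppose the minimum-norm solution has norm $O(r)$ and has component $ar$, $0<a<1$, along the first right singular vector. For each $a$ in an open set of full measure, and all large $K$, the algorithm needs $\Omega(K^2)$ iterations to recover any fixed fraction of the rest of the solution, whatever the other singular values are. The cause is mode locking of a circle map that governs the pivots. As a consequence, all three complexity bounds of the algorithm are attained up to constant factors. When the entries of an $n\times n$ matrix $A$ and of $x$ are independent and uniform on $[0,1]$, and $r=\theta\sqrt n$, then for almost every fixed $\theta>1/\sqrt3$ the algorithm needs $\Omega(n)$ iterations to reduce the relative error below $40\%$, with probability tending to one. An explicit example shows that exceptional radii exist. We also show that optimizing the radius in each step removes the dependence on $\sigma_1$.
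\end{abstract}

\section{Introduction}
Iterative methods for a dense $n\times n$ linear system spend $O(n^2)$ operations per step, so their advantage over elimination rests on taking far fewer than $n$ steps. Their worst-case bounds are often pessimistic. The conjugate gradient method, for instance, pays little for an isolated large eigenvalue, see Axelsson and Lindskog \cite{AL}. Steepest descent is different: by the analysis of Akaike \cite{Akaike} it settles into a zigzag determined by the extreme eigenvalues. For a new method one would like to know which behavior to expect.

Kalantari, Lau and Zhang \cite{KLZ} adapted the Triangle Algorithm of Kalantari \cite{Kal15} to linear systems. Their method approaches $b$ from within the ellipsoid $C_{A,r}=\{Ax:\|x\|\le r\}$. Its step is that of Frank and Wolfe \cite{FW} and Gilbert \cite{Gilbert}, with exact line search. They give three iteration bounds: a sublinear bound, a linear bound for interior $b$, and a bound for certifying $b\notin C_{A,r}$. Each is quadratic in $r\|A\|$, and the later analysis of Kalantari \cite{Kal23} keeps the quadratic dependence on $\|A\|$. The experiments in \cite{KLZ} are more favorable. They report good performance on uniform and Gaussian random matrices, and a clear advantage over steepest descent. This suggests that the bounds might be improvable, at least for most radii and most systems.

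The lower bounds we know for the Frank--Wolfe method do not decide this. Those of Canon and Cullum \cite{CC} and Jaggi \cite{Jaggi} use sets with faces, and that of Grimmer and Liu \cite{GL} uses specially built sets that are not ellipsoids. The closest is due to Halbey et al.\ \cite{Halbey}. For a target on the boundary of a ball they construct starting points from which the distance decays like $1/k$, and they leave the dependence on the problem parameters open. Their starting points need very high precision, and Pokutta \cite{Pok} shows that in the plane the starts which eventually follow their slow regime form a null set. The average-case theory of Paquette et al.\ \cite{Paq} concerns methods such as gradient descent and momentum methods, whose coefficients do not come from a line search.

In this article we show that the quadratic dependence is typical when one singular value dominates, as it does for a random matrix whose entries have a nonzero mean. Let $K=\sigma_1/\sigma_2$, and let the minimum-norm solution have component $ar$, $0<a<1$, along the first right singular vector. We prove the following, always from the prescribed start $x_0=0$ and in exact arithmetic.
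\begin{itemize}
\item For $a$ in an open set of full measure, $K$ large and a solution of norm $O(r)$, the other components of the iterate advance for $\Omega(K^2)$ steps no faster than under gradient descent with step $O(1/\sigma_1^2)$ (Theorem \ref{main}). All three bounds of \cite{KLZ} are attained on such systems (Corollary \ref{tight}).
\item On the three uniform test families of \cite{KLZ}, with entries drawn from $[0,1]$ and $r=\theta\sqrt n$, the algorithm needs $\Theta(n)$ iterations to reach residual $n/20$. This holds for almost every fixed $\theta>1/\sqrt3$, with probability tending to one. If the radius is optimized in each step, $O(1)$ iterations suffice (Theorem \ref{random}).
\item The exceptional set is not empty. On a diagonal example, each fixed $a\in[0.7,a_*)$ requires $\Theta(K^2)$ iterations, while $a=a_*=0.786\ldots$ requires at most three (Proposition \ref{exception}).
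\end{itemize}

The proof follows the angle between the gradient and the first singular vector. For large $K$ this angle evolves by a circle map $f_a$, and a long step is possible only when the orbit comes near one particular point. Akaike's zigzag is the case $a=0$, where the map is a rotation of period two. For $a>0$ the rotation number varies with $a$, and if it is irrational the orbit does come near that point. However, the derivative of $f_a$ has a jump. Khanin and Vul \cite{KV} discovered that a jump makes the rotation number rational for almost every parameter in families of the form $f+\tau$. We verify this for $f_a$, and show that it keeps the algorithm away from long steps.

Section \ref{sec2} recalls the algorithm and its bounds. Section \ref{sec3} studies the circle map. Section \ref{sec4} proves the lower bound and examines the role of the radius. Section \ref{sec5} treats random systems, and some remarks close the article.

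\section{Triangle Algorithm for Linear Systems}\label{sec2}
Throughout, $A$ is a real $m\times n$ matrix, $b\neq0$, and $Ax=b$ is solvable with minimum-norm solution $x_*$. Let $w_1,\dots,w_n$ be orthonormal eigenvectors of $A^TA$ with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_n^2$, and let $\sigma_*$ be the least positive singular value. Choosing the sign of $w_1$, we write
\begin{equation}\label{split}
x_*=\xi w_1+y_*,\quad \xi\ge0,\quad y_*\perp w_1,\qquad E=\|Ay_*\|,\qquad K=\sigma_1/\sigma_2 .
\end{equation}
Thus $E$ is the residual of $\xi w_1$, the approximation that contains only the first component.

\begin{definition}
The {\it Triangle sequence} of radius $r$ is given by $x_0=0$ and
\begin{equation}\label{step}
c_k=A^T(b-Ax_k),\quad d_k=r\frac{c_k}{\|c_k\|}-x_k,\quad
\alpha_k=\min\Big\{1,\frac{c_k^Td_k}{\|Ad_k\|^2}\Big\},\quad x_{k+1}=x_k+\alpha_kd_k .
\end{equation}
The point $rAc_k/\|c_k\|$ is a {\it pivot} if
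\begin{equation}\label{test}
c_k^Td_k\ge\tfrac12\|b-Ax_k\|^2 .
\end{equation}
Otherwise $Ax_k$ is a {\it witness}.
\end{definition}

Inequality (\ref{test}) is a rearrangement of the test $r\|c_k\|\ge\frac12(\|b\|^2-\|Ax_k\|^2)$ of \cite{KLZ}. We keep their numbering of the two algorithms. {\it Algorithm 1} follows (\ref{step}) until $\|b-Ax_k\|\le\varepsilon$ or a witness appears. {\it Algorithm 2} starts with a radius $r_0$. At a witness it keeps the iterate, sets
\begin{equation}\label{update}
r\gets\max\big\{(b-Ax_k)^Tb/\|c_k\|,\ 2r\big\},
\end{equation}
and continues. The residual never increases. If $r\ge\|x_*\|$, then $c_k^Td_k\ge c_k^T(x_*-x_k)=\|b-Ax_k\|^2$, so there is no witness and the two algorithms coincide.

The following is Theorem 4 of \cite{KLZ}, written in scale-invariant form.

\begin{theorem}\label{upper} {\rm (Complexity Bounds \cite{KLZ})}
Let $\delta_r$ be the distance from $b$ to $C_{A,r}$, and let $0<\varepsilon\le\|b\|/2$. The number of iterations of Algorithm 1 is

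(i) $O(r^2\|A\|^2/\varepsilon^2)$, if $b\in C_{A,r}$;

(ii) $O\big((r\|A\|/\rho)^2\ln(\|b\|/\varepsilon)\big)$, if $C_{A,r}$ contains the ball of radius $\rho$ about $b$ in the range of $A$;

(iii) $O(r^2\|A\|^2/\delta_r^2)$, if $\delta_r>\varepsilon$, in which case it ends with a witness.

\noindent Every witness satisfies $\|b-Ax_k\|\le2\delta_r$. \qed
\end{theorem}

\section{Mode Locking for a Circle Map}\label{sec3}
For $a\in(0,1)$ define $f_a:\mathbb R\to\mathbb R$ by
\begin{equation}\label{map}
f_a(0)=\frac\pi2,\qquad f_a(\psi)=\pi+\arctan\frac{a-\cos\psi}{\sin\psi}\quad(0<\psi<\pi),\qquad f_a(\psi+\pi)=f_a(\psi)+\pi .
\end{equation}
This function is continuous, and on $(0,\pi)$
\begin{equation}\label{der}
\frac{\partial f_a}{\partial\psi}=\frac{1-a\cos\psi}{1-2a\cos\psi+a^2},\qquad
\frac{\partial f_a}{\partial a}=\frac{\sin\psi}{1-2a\cos\psi+a^2}.
\end{equation}
So $f_a$ defines a homeomorphism of the circle $\mathbb R/\pi\mathbb Z$. It is analytic on $[0,\pi]$ with positive derivative, and at $0$ its derivative jumps from $1/(1+a)$ to $1/(1-a)$. From (\ref{der}) and (\ref{map}) we get
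\begin{align}
f_{a'}(\psi)-f_a(\psi)&\ge\tfrac14(a'-a)|\sin\psi| &&(a<a',\ \psi\in\mathbb R),\label{mono}\\
|a-\cos\psi|&\ge(1-a)\,|\sin f_a(\psi)| &&(0<\psi<\pi).\label{away}
\end{align}

For an increasing homeomorphism $F$ with $F(\psi+\pi)=F(\psi)+\pi$, the {\it rotation number} is $\lim_k F^k(\psi)/(k\pi)$, where $F^k$ is the $k$-th iterate. It does not depend on $\psi$. It equals $p/q$ exactly when $F^q(\psi)-\psi-p\pi$ has a zero, and it is less than $p/q$ exactly when this function is negative everywhere, see \cite[Chapter 11]{KH}. Let $\omega(a)$ be the rotation number of $f_a$. By (\ref{mono}) it is nondecreasing.

\begin{definition}
A {\it $\delta$-chain} for $f_a$ is a sequence $z_0=0,z_1,\dots,z_k$, $k\ge1$, with $|z_{j+1}-f_a(z_j)|\le\delta$ for $j<k$. We call $a$ {\it locking} if, for some $\delta\in(0,1)$, every $\delta$-chain ends at distance more than $\delta$ from $\pi\mathbb Z$. The set of locking values is denoted by $G$.
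\end{definition}

\begin{prop}\label{crit}
Suppose that, for some integers $p$ and $q\ge1$, the function $f_a^q(\psi)-\psi-p\pi$ takes both signs and does not vanish at $0$. Then $a\in G$.
\end{prop}
\begin{proof}
Choose $\delta\in(0,1)$ so that the hypothesis holds for every map $f_a+\tau$ with $|\tau|\le2\delta$. All these maps have rotation number $p/q$. Suppose a $\delta$-chain has $|z_k-l\pi|\le\delta$ for an integer $l$. Induction along the chain gives
\[
(f_a-2\delta)^k(0)\le z_k-\delta\le l\pi\le z_k+\delta\le(f_a+2\delta)^k(0).
\]
Hence one of the maps $F=f_a+\tau$ has $F^k(0)=l\pi$. Then $l/k=p/q$, so $0$ is a periodic point of $F^q-p\pi$. A periodic point of an increasing map of the line is fixed. This contradicts $F^q(0)\ne p\pi$.
\end{proof}

We need one published result on circle maps. Its first assertion is Denjoy's theorem, and its second is due to Dzhalilov and Khanin \cite{DK}. Both are restated in \cite[Theorems 2.4 and 1.6]{DLM}.

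\begin{theorem}\label{DKthm} {\rm (Singular Conjugacy)}
Let an orientation-preserving circle homeomorphism have irrational rotation number. Suppose it is $C^3$ with positive derivative on the closed interval obtained by cutting the circle at one point, and that its one-sided derivatives at that point differ. Then it is topologically conjugate to a rotation, and its invariant probability measure is singular with respect to Lebesgue measure. \qed
\end{theorem}

The full-measure assertion below is the form of the Khanin--Vul theorem \cite{KV} that we need. We include a proof because our parameter is not additive and $\partial f_a/\partial a$ vanishes at $0$. The idea of relating the derivative of the rotation number to the conjugacy is classical, see Herman \cite{Herman}.

\begin{theorem}\label{lock} {\rm (Mode Locking)}
The set $G$ is open and has full measure in $(0,1)$. It contains $[0.7,a_*)$, where $a_*=0.786\ldots$ is the positive root of $a^4+a^2=1$.
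\end{theorem}
\begin{proof}
If $a'$ is close to $a$, then $f_{a'}$ is uniformly close to $f_a$, so a $\delta/2$-chain for $f_{a'}$ is a $\delta$-chain for $f_a$. Hence $G$ is open.

{\it Rational rotation numbers.} Write a given rational number as $p/q$ with $q\ge2$, not necessarily in lowest terms. The points $\psi$ and $f_a(\psi)$ cannot both lie in $\pi\mathbb Z$. So by (\ref{mono}), $\Phi_a(\psi)=f_a^q(\psi)-\psi-p\pi$ is strictly increasing in $a$ for each $\psi$. Consider the values $a$ with $\omega(a)=p/q$, for each of which $\Phi_a$ has a zero. At most one of them has $\Phi_a\ge0$ everywhere, at most one has $\Phi_a\le0$ everywhere, and at most one has $\Phi_a(0)=0$. By Proposition \ref{crit}, only countably many $a\notin G$ have rational $\omega(a)$.

{\it Irrational rotation numbers.} A monotone function has a finite derivative almost everywhere. It therefore suffices to derive a contradiction from the assumptions that $\omega=\omega(a)$ is irrational and that, for some $D>0$,
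\begin{equation}\label{lip}
\omega(a+\nu)\le\omega+D\nu\quad\text{for all small }\nu>0 .
\end{equation}
Put $f=f_a$. By Theorem \ref{DKthm} there is an increasing homeomorphism $J$ of $\mathbb R$ with $J(t+1)=J(t)+\pi$ and $f(J(t))=J(t+\omega)$. It carries Lebesgue measure to the invariant measure, so it maps a set of full measure to a null set. Hence $J'=0$ almost everywhere.

Let $p/q>\omega$ be a continued fraction convergent with $q$ large. Put
\[
\ell=p-q\omega,\qquad I(t)=[J(t),J(t+\ell)],\qquad m(t)=\min_{\psi\in I(t)}|\sin\psi| .
\]
For $0<j<q$ the distance from $j\omega$ to $\mathbb Z$ exceeds $\ell$. So the intervals $f^j(I(t))=I(t+j\omega)$, $0\le j<q$, are disjoint modulo $\pi$. Let $V<\infty$ be the total variation of $\ln f'$ on the circle, including the jump. By the chain rule, for $j\le q$ the values of $(f^j)'$ on $I(t)$ differ by a factor at most $e^V$.

Take $\nu=\ell/(2Dq)$ and $z_j=f_{a+\nu}^j(J(t))$. By (\ref{lip}), $\omega(a+\nu)<p/q$, so $z_q<z_0+p\pi$. By (\ref{mono}) the points $\zeta_j=f^{-j}(z_j)$ satisfy
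\[
J(t)=\zeta_0\le\zeta_1\le\dots\le\zeta_q<f^{-q}(z_0)+p\pi=J(t+\ell).
\]
In particular $z_j\in I(t+j\omega)$. The map $f^{j+1}$ sends $[\zeta_j,\zeta_{j+1}]$ onto $[f(z_j),z_{j+1}]$, whose length is at least $\nu\,m(t+j\omega)/4$ by (\ref{mono}). Therefore
\[
1\ge\sum_{j=0}^{q-1}\frac{\zeta_{j+1}-\zeta_j}{|I(t)|}\ge\frac{\nu e^{-V}}4\sum_{j=0}^{q-1}\frac{m(t+j\omega)}{|I(t+(j+1)\omega)|}.
\]
The $q$ terms on the right have the same integral over $t\in[0,1]$. Since $q\nu=\ell/(2D)$, we obtain
\[
\int_0^1 m(t)\,\frac{\ell}{J(t+\omega+\ell)-J(t+\omega)}\,dt\le8De^V .
\]
Let $q\to\infty$ along these convergents. Then $\ell\to0$ and $m(t)\to|\sin J(t)|$. As $J'=0$ almost everywhere, the integrand tends to $+\infty$ almost everywhere. This contradicts Fatou's lemma.

{\it The explicit interval.} We have $f_a^2(0)=\pi+\arctan a$. For $a<a_*$ we have $a<(1+a^2)^{-1/2}=\cos(\arctan a)$, so $f_a^3(0)<2\pi$. Now let $f=f_{0.7}$ and $\psi=\arctan(7/24)$. Then $f(\psi)=\pi-\arctan(13/14)$. Using $\sqrt{365}>19$ and $\sqrt{5.41}>2.32$,
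\[
f^2(\psi)=\pi+\arctan\frac{0.7\sqrt{365}+14}{13}>\pi+\arctan2.1,\qquad
f^3(\psi)>2\pi+\arctan\frac{0.7\sqrt{5.41}-1}{2.1}>2\pi+\psi .
\]
By (\ref{mono}), $f_a^3(\psi)>2\pi+\psi$ for all $a\ge0.7$. Proposition \ref{crit} applies with $p=2$, $q=3$.
\end{proof}

\section{Application of Mode Locking to the Triangle Algorithm}\label{sec4}
We first relate one step of (\ref{step}) to $f_a$. The iteration is unaffected by scaling $(A,b)$ and is equivariant under scaling $(b,r)$, so we may take $\sigma_1=r=1$. Put $\lambda=K^{-2}$, and let $B$ be the restriction of $A^TA$ to $w_1^\perp$, so that $\|B\|=\lambda$. At a point $x=tw_1+y$ with $y\perp w_1$,
\[
c=A^T(b-Ax)=(\xi-t)w_1+g,\qquad g=B(y_*-y).
\]
Let $\psi\in[0,\pi]$ be the angle between $c$ and $w_1$. Primes denote values after one step. With $h=\alpha/\|c\|$, the step reads
\begin{equation}\label{hstep}
x'=(1-\alpha)x+hc .
\end{equation}

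\begin{prop}\label{one}
Fix $a,\delta\in(0,1)$ and $L\ge1$. There is $C_1\ge1$ such that the following holds for all sufficiently small $\eta>0$. Suppose that $|\xi-a|$, $\lambda$ and $\|y\|$ are at most $\eta$, and that $0<\|g\|\le L\lambda$.

(1) If $x=0$, then $|\psi'-\pi/2|\le C_1\eta$.

(2) If $\psi$ and $f_a(\psi)$ are at distance at least $\delta$ from $\pi\mathbb Z$, then $\psi'$ is within $C_1\eta$ of $f_a(\psi)$ modulo $\pi$.

\noindent In both cases the step is defined, $c'\ne0$, $0<\alpha<1$ and $0<h\le C_1$.
\end{prop}
\begin{proof}
Let $u=c/\|c\|$. Implied constants depend only on $a,\delta,L$.

(1): Here $d=u=w_1+O(\eta)$ and $\|c\|=a+O(\eta)$. So $c^Td/\|Ad\|^2=a+O(\eta)<1$ and $h=1+O(\eta)$. The minimum in (\ref{step}) is attained by its second term, which gives $c'\perp d$. Also $g'=(I-hB)g\ne0$. Hence $\psi'=\pi/2+O(\eta)$.

(2): We have $\|c\|=\|g\|/\sin\psi=O(\eta)$, hence $t=a+O(\eta)$. With $\hat g=g/\|g\|$,
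\[
u=\cos\psi\,w_1+\sin\psi\,\hat g,\qquad d=(\cos\psi-a)w_1+\sin\psi\,\hat g+O(\eta),\qquad A^TAd=(\cos\psi-a)w_1+O(\eta).
\]
By (\ref{away}), $|\cos\psi-a|\ge(1-a)\sin\delta$. Therefore
\begin{equation}\label{hval}
\frac{u^Td}{\|Ad\|^2}=\frac{1-a\cos\psi}{(\cos\psi-a)^2}+O(\eta),
\end{equation}
which is positive and bounded. Its product with $\|c\|$ is less than $1$, so this product is $\alpha$ and (\ref{hval}) is $h$. It follows that
\[
\frac{c'}{\|c\|}=u-hA^TAd=\frac{\sin^2\psi}{a-\cos\psi}\,w_1+\sin\psi\,\hat g+O(\eta).
\]
The main term has norm at least $\sin\delta$. Its angle with $w_1$ has cotangent $\sin\psi/(a-\cos\psi)=\cot f_a(\psi)$.
\end{proof}

\subsection{The Lower Bound}
Write $x_k=t_kw_1+y_k$ with $y_k\perp w_1$. The constants in the next theorem do not depend on the dimensions, on $\sigma_3,\dots,\sigma_n$, or on the direction of $y_*$.

\begin{theorem}\label{main} {\rm (Stagnation)}
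For each $a\in G$ and $L\ge1$ there are $\eta>0$ and $C\ge2$ with the following property. Suppose
\[
|\xi/r-a|\le\eta,\qquad 0<\|y_*\|\le Lr,\qquad K\ge C .
\]
Then for all $k\le K^2/C$ and $i\ge2$ the Triangle sequence of radius $r$ satisfies
\begin{equation}\label{filter}
w_i^Tx_k=\varphi_{k,i}\,w_i^Tx_*,\qquad 0\le\varphi_{k,i}\le1-\big(1-C\sigma_i^2/\sigma_1^2\big)^k .
\end{equation}
In particular,
\begin{equation}\label{conseq}
\|y_k\|\le\frac{Ck}{K^2}\|y_*\|,\qquad \|b-Ax_k\|\ge\Big(1-\frac C{K^2}\Big)^kE .
\end{equation}
If moreover $\|y_*\|\le\eta r$, then (\ref{filter}) and (\ref{conseq}) hold for all $k\ge0$.
\end{theorem}
\begin{proof}
Take $\sigma_1=r=1$. Let $\delta$ be given by the definition of locking and $C_1$ by Proposition \ref{one}. Choose $\eta$ small enough for that proposition and with $C_1\eta\le\delta/2$. Put $C=C_1L/\eta$. Then $C\ge\max\{2,C_1\}$, and $K\ge C$ gives $\lambda\le\eta$ and $C\lambda\le1/2$.

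Let $\psi_k$ be the angle between $c_k$ and $w_1$. For $k\ge1$ consider the following assertion $S_k$: the iterates up to $x_k$ are defined, (\ref{filter}) holds at $k$ with $C_1$ in place of $C$, and there is a $\delta$-chain $z_0,\dots,z_k$ with $z_k\equiv\psi_k$ modulo $\pi$.

Any step with $0<\alpha_k<1$ and $0<h_k\le C_1$ preserves (\ref{filter}) with constant $C_1$. Indeed, by (\ref{hstep}) we may take $\varphi_{0,i}=0$ and
\[
\varphi_{k+1,i}=(1-\alpha_k)\varphi_{k,i}+h_k\sigma_i^2(1-\varphi_{k,i}).
\]
If $0\le\varphi_{k,i}\le1$, this is nonnegative and $1-\varphi_{k+1,i}\ge(1-C_1\sigma_i^2)(1-\varphi_{k,i})$. Also, whenever (\ref{filter}) holds,
\begin{equation}\label{gk}
g_k=\sum_{i\ge2}\sigma_i^2(1-\varphi_{k,i})(w_i^Tx_*)\,w_i
\end{equation}
has norm at most $L\lambda$. It is nonzero because $y_*$ is a nonzero vector in the row space of $A$.

Part (1) of Proposition \ref{one} now gives $S_1$, since $f_a(0)=\pi/2$. Assume $S_k$ and $\|y_k\|\le\eta$. Both $z_0,\dots,z_k$ and $z_0,\dots,z_k,f_a(z_k)$ are $\delta$-chains. Hence $\psi_k$ and $f_a(\psi_k)$ are at distance more than $\delta$ from $\pi\mathbb Z$. Part (2) of Proposition \ref{one} applies and gives $S_{k+1}$.

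Finally, $S_k$ implies $\|y_k\|\le\min\{1,C_1k\lambda\}\|y_*\|$. This is at most $\eta$ if $k\le K^2/C$, and for every $k$ if $\|y_*\|\le\eta$. So the induction continues over the stated range. Replacing $C_1$ by $C$ only weakens (\ref{filter}). The bounds (\ref{conseq}) follow from Bernoulli's inequality and $\|b-Ax_k\|\ge\|A(y_*-y_k)\|$.
\end{proof}

\begin{remark}
The upper bound in (\ref{filter}) is exactly the fraction of the $i$-th component recovered by $k$ steps of $x\gets x+(C/\sigma_1^2)A^T(b-Ax)$. Thus the pivots and the line search gain at most a constant factor in step length.
\end{remark}

\begin{cor}\label{tight}
Fix $a\in G$, $\beta\ge1$ and $s\in(0,2)$, and let $\eta$ be as in Theorem \ref{main} with $L=2$. Consider any system with $\xi=ar$, $\|y_*\|=sr$, $\sigma_2\le\beta\sigma_*$ and $K$ sufficiently large. The number $N$ of iterations of Algorithm 1 satisfies the following, with constants depending only on $a,\beta,s$.

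(i) If $a^2+s^2\le1$ and $\varepsilon=E/2$, then $N=\Theta(r^2\|A\|^2/\varepsilon^2)=\Theta(K^2)$.

(ii) If $a^2+s^2<1$, $s\le\eta$ and $\varepsilon\le E/K$, then $N=\Theta\big((r\|A\|/\rho)^2\ln(\|b\|/\varepsilon)\big)$, where $\rho$ is the largest radius allowed in Theorem \ref{upper}(ii).

(iii) If $1-a^2<s^2<4(1-a^2)$ and $\varepsilon<\delta_r$, then $N=\Theta(r^2\|A\|^2/\delta_r^2)=\Theta(K^2)$.
\end{cor}
\begin{proof}
The upper bounds are Theorem \ref{upper}. Note that $\sigma_2sr/\beta\le E\le\sigma_2sr$.

Proof of (i): There is no witness, and by (\ref{conseq}) the residual exceeds $E/2$ for $k<K^2/(2C)$.

Proof of (ii): The shortest semi-axis of $C_{A,r}$ is $\sigma_*r$, and $b+C_{A,r-\|x_*\|}\subset C_{A,r}$. So $\sigma_*(r-\|x_*\|)\le\rho\le\sigma_*r$ and $r\|A\|/\rho=\Theta(K)$. Since (\ref{conseq}) holds for all $k$, we get $N\ge\frac{K^2}{2C}\ln(E/\varepsilon)$. Also $\|b\|\le\sigma_1r\le\beta KE/s$, so $\ln(\|b\|/\varepsilon)\le3\ln(E/\varepsilon)$ once $K\ge\beta/s$.

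Proof of (iii): Put $\mu=\sqrt{1-a^2}/s\in(\frac12,1)$. The point $\xi w_1+\mu y_*$ has norm $r$, so $\delta_r\le(1-\mu)E$. Projecting onto the row space gives $\delta_r\ge\sigma_*(\|x_*\|-r)$. Hence $r\|A\|/\delta_r=\Theta(K)$. For $k<(2\mu-1)K^2/C$, (\ref{conseq}) gives $\|b-Ax_k\|>2(1-\mu)E\ge2\delta_r$. So $Ax_k$ is not a witness.
\end{proof}

\subsection{An Exceptional Radius}
Theorem \ref{main} cannot be extended to every $a\in(0,1)$.

\begin{prop}\label{exception}
Let $A=\mathrm{diag}(1,1/K)$, $r=1$, $x_*=(a,1/2)^T$ and $\varepsilon=E/2$, and let $K\to\infty$. For each fixed $a\in[0.7,a_*)$, Algorithm 1 takes $\Theta(K^2)$ iterations. For $a=a_*$ it takes at most three.
\end{prop}
\begin{proof}
Since $a_*^2+1/4<1$, the first assertion follows from Theorem \ref{lock} and Corollary \ref{tight}(i). Let $a=a_*$ and $S=\sqrt{1-a_*^2}>1/2$. Apply parts (1) and (2) of Proposition \ref{one} in turn, with $\eta=O(\lambda)$. This gives $\psi_1=\pi/2+O(\lambda)$ and $\psi_2=\arctan a_*+O(\lambda)$, while $\|y_1\|$ and $\|y_2\|$ are $O(\lambda)$ by (\ref{hstep}). Since $\cos(\arctan a_*)=a_*$,
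\[
\|c_2\|=\frac{\lambda}{2S}(1+O(\lambda)),\qquad x_2=(a_*,0)^T+O(\lambda),\qquad d_2=(0,S)^T+O(\lambda).
\]
Hence $\|Ad_2\|^2=\lambda S^2(1+O(\lambda))$ and $c_2^Td_2=\|c_2\|S^2(1+O(\lambda))$. So $\alpha_2=1/(2S)+O(\lambda)<1$ and $x_3=x_*+O(\lambda)$. The residual is $O(K^{-2})$, while $\varepsilon=1/(4K)$.
\end{proof}

\subsection{The Radius Chosen by Algorithm 2}
When $r_0\ge\|x_*\|$, the results above apply to Algorithm 2 as they stand. When $r_0$ is small, Algorithm 2 computes a radius from the data. That radius can lock as well. For $y_*\neq0$ put
\[
R=\|Ay_*\|^2/\|A^TAy_*\| .
\]

\begin{theorem}\label{alg2}
Fix $a\in G$ with $a<1/2$, and $\beta\ge1$. Suppose $y_*\ne0$, $\xi=aR$, $\sigma_2\le\beta\sigma_*$ and $K$ is sufficiently large. Then for every $r_0\in(0,\xi/2)$, Algorithm 2 needs $\Omega(K^2)$ iterations to reach residual $E/2$. The constants depend only on $a,\beta$.
\end{theorem}
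\begin{proof}
Scale so that $\sigma_1=R=1$. Then $E^2=\|By_*\|\le\sigma_2E$, so $E^2\le\lambda$ and $\|y_*\|\le E/\sigma_*\le\beta$. We have $\|b\|^2=a^2+E^2$ and $\|c_0\|^2=a^2+E^4$. Put $r'=\|b\|^2/\|c_0\|$. Then $r'=a+O(\lambda)$ and $r'\ge a>2r_0$. So the first test (\ref{test}) fails, and (\ref{update}) sets the radius to $r'$.

The test now passes. By the Cauchy--Schwarz inequality, $c_0^Td_0/\|Ad_0\|^2=(b^TAc_0)^2/(\|b\|^2\|Ac_0\|^2)\le1$. Hence $x_1=hc_0$ with $h=\|c_0\|^2/\|Ac_0\|^2=1+O(E^4)$, and $c_1^Tx_1=0$. From $t_1=ha$ and $y_*-y_1=(I-hB)y_*$ we get
\[
\|b-Ax_1\|^2=E^2(1+O(\lambda)),\qquad\|c_1\|=E^2(1+O(\lambda)).
\]
Put $r''=\|b-Ax_1\|^2/\|c_1\|=1+O(\lambda)$. The test at $x_1$ reads $r'\ge r''/2$, and it fails because $a<1/2$. So (\ref{update}) sets the radius to $r''$. Since $r''>r'$, the point $x_1$ is also the first iterate of the Triangle sequence of radius $r''$. Algorithm 2 follows that sequence until the next witness.

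Apply Theorem \ref{main} to this sequence with $L=2\beta$, and let $1\le k\le K^2/(10\beta C)$. By (\ref{filter})--(\ref{gk}),
\[
\|y_k\|\le0.1,\qquad\|g_k\|\ge0.9E^2,\qquad\|b-Ax_k\|\ge0.9E .
\]
Also $|a-t_k|\le\|b-Ax_k\|\le\|b-Ax_1\|=O(\sqrt\lambda)$. By the Cauchy--Schwarz inequality and $\sqrt{1-a^2}>0.86$, for large $K$
\[
c_k^Td_k=r''\|c_k\|-(a-t_k)t_k-g_k^Ty_k\ge\|g_k\|\Big(\sqrt{(r'')^2-t_k^2}-\|y_k\|\Big)\ge0.6E^2\ge\tfrac12\|b-Ax_k\|^2 .
\]
So no witness occurs in this range, and the residual stays above $E/2$.
\end{proof}

\subsection{Optimizing the Radius}
The new iterate in (\ref{step}) is a combination of $x_k$ and $c_k$ whose two coefficients are tied together by $r$. Let {\it Algorithm 3} optimize both coefficients, with no restriction on their signs:
\begin{equation}\label{free}
x_0=0,\qquad x_{k+1}=\operatorname{argmin}\{\|b-Ax\|:x\in\operatorname{span}\{x_k,c_k\}\}.
\end{equation}
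It uses the same two matrix-vector products per step as Algorithm 1, but it does not stay in a fixed ellipsoid. This method is an instance of Temlyakov's greedy algorithm with free relaxation \cite{Tem}. The following bound shows that it does not feel the first singular value.

\begin{theorem}\label{freethm}
Suppose $\xi>0$ and $\sigma_2>0$, and put $\Lambda=\sigma_2^2(1+4\|y_*\|^2/\xi^2)$. The residuals $e_k=\|b-Ax_k\|$ of Algorithm 3 satisfy, for $k\ge1$,
\[
e_k^2\le\Lambda\|x_*\|^2/k,\qquad e_k^2\le(1-\sigma_*^2/\Lambda)^{k-1}E^2 .
\]
\end{theorem}
\begin{proof}
The point $c_0/\sigma_1^2$ has residual at most $E$, so $e_k\le E<\|b\|$ for $k\ge1$. This gives both bounds for $k=1$. Let $k\ge1$ with $e_k>0$, and let $P_k$ be the orthogonal projection onto $(Ax_k)^\perp$. By (\ref{free}), $P_kb=b-Ax_k$. Since $b=\xi Aw_1+Ay_*$,
\[
\|P_kAw_1\|\le(e_k+E)/\xi\le2\sigma_2\|y_*\|/\xi,\qquad\text{so}\qquad\|P_kA\|^2\le\|P_kAw_1\|^2+\sigma_2^2\le\Lambda .
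\]
The next step removes from $P_kb$ its component along $P_kAc_k$, and $(P_kb)^TP_kAc_k=\|c_k\|^2$. Hence
\[
e_k^2-e_{k+1}^2=\|c_k\|^4/\|P_kAc_k\|^2\ge\|c_k\|^2/\Lambda .
\]
The second bound follows from $\|c_k\|\ge\sigma_*e_k$. For the first, $e_k^2=c_k^Tx_*\le\|c_k\|\|x_*\|$. This gives $e_{k+1}^{-2}\ge e_k^{-2}+1/(\Lambda\|x_*\|^2)$ unless $e_{k+1}=0$.
\end{proof}

\section{Results for Random Linear Systems}\label{sec5}
We now consider the uniform test problems of \cite{KLZ}. The interval of the distribution is not specified there. We take $[0,1]$, the default in MATLAB, in which those experiments were run. Let the $n\times n$ matrix $A_0$ and the vector $x\in\mathbb R^n$ have independent entries uniform on $[0,1]$. Put $b=Ax$, where $A$ is one of the following.
\begin{itemize}
\item \textbf{General:} $A=A_0$.
\item \textbf{Low-rank:} the $\lfloor n/2\rfloor$ smallest singular values of $A_0$ are replaced by $0$.
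\item \textbf{Ill-conditioned:} the same singular values are replaced by $0.001$.
\end{itemize}
Since $\|x\|^2/n\to1/3$, a ball of radius $\theta\sqrt n$ with $\theta>1/\sqrt3$ contains $x$ with probability tending to one. By Theorem \ref{lock}, the condition $1/(2\theta)\in G$ holds on an open set of full measure of such $\theta$, and this set includes $[0.64,0.71]$.

\begin{theorem}\label{random} {\rm (Uniform Random Systems)}
Fix $\theta>1/\sqrt3$ with $1/(2\theta)\in G$, and $\tau\in(0,1/20]$. Run Algorithm 1 with $r=\theta\sqrt n$, or Algorithm 2 with $r_0=\theta\sqrt n$. There is $\gamma=\gamma(\theta)>0$ such that, with probability tending to one as $n\to\infty$, the following hold.

(i) In each of the three families, for every $\varepsilon\le n/20$ the number of iterations is at least $\gamma n$. For $\varepsilon=\tau n$ it is $\Theta(n)$.

(ii) In the general family, $\|x_k-x\|\ge0.4\|x\|$ for all $k\le\gamma n$.

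(iii) In each family, Algorithm 3 reaches residual $\tau n$ in $O(\tau^{-2})$ iterations. In the low-rank family it reaches any residual $\varepsilon\le n/20$ in $O(\ln(n/\varepsilon))$ iterations.
\end{theorem}
\begin{proof}
All estimates below hold with probability tending to one. Let $\mathbf 1$ be the vector of ones, and write $A_0=\frac12\mathbf 1\mathbf 1^T+W$. The entries of $W$ are independent, centered and bounded, so $\|W\|=O(\sqrt n)$ \cite[Theorem 4.4.5]{Ver}. By Weyl's inequalities, the singular values of $A_0$ satisfy $\sigma_1=n/2+O(\sqrt n)$ and $\sigma_2\le\|W\|$. By the law of large numbers $\|A_0\|_F^2=(1/3+o(1))n^2$, so
\begin{equation}\label{frob}
\sum_{i\ge2}\sigma_i^2(A_0)=(1/12+o(1))\,n^2 .
\end{equation}
Hence $\sigma_2=\Theta(\sqrt n)$ and $K^2=\Theta(n)$. The quantities $\sigma_1,\sigma_2,w_1$ are the same in the three families.

Let $P$ be the orthogonal projection onto $w_1^\perp$. Then $\frac12\sqrt n\,\|P\mathbf 1\|=\|(A_0-W)P\|\le\sigma_2+\|W\|$, so $\|P\mathbf 1\|=O(1)$. Write $x=\frac12\mathbf 1+z$. The entries of $z$ are centered, have variance $1/12$, and are independent of $A$. So $w_1^Tz$ has variance $1/12$, and
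\[
\xi=|w_1^Tx|=(1/2+o(1))\sqrt n,\qquad\|y_*\|\le\|x_*\|\le\|x\|<r .
\]
In particular $\xi/r\to1/(2\theta)$, there is no witness, and the two algorithms coincide.

Next, $x-x_*$ lies in the kernel of $A$, which is orthogonal to $w_1$. Therefore $E=\|APx\|=\|APz\|+O(\sqrt n)$. Each family keeps the larger half of the singular values, so (\ref{frob}) gives $\|AP\|_F^2\ge(1/24-o(1))n^2$. Given $A$, the quadratic form $\|APz\|^2$ has mean $\|AP\|_F^2/12$. Its variance is $O(\|PA^TAP\|_F^2)=O(n\sigma_2^4)=O(n^3)$. By Chebyshev's inequality, $E^2\ge(1/288-o(1))n^2$. Thus $E>n/17$.

Apply Theorem \ref{main} with $a=1/(2\theta)$ and $L=1$, and choose $\gamma$ so that $\gamma n\le K^2/(10C)$.

Proof of (i): For $k\le\gamma n$, (\ref{conseq}) gives $\|b-Ax_k\|\ge0.9E>n/20$. For $\varepsilon=\tau n$, Theorem \ref{upper}(i) gives the upper bound $O(\theta^2n/\tau^2)$.

Proof of (ii): Almost surely $A_0$ is invertible, so $x_*=x$ and $\|y_*\|^2=\|x\|^2-\xi^2=(1/4+o(1))\|x\|^2$. For $k\le\gamma n$, (\ref{conseq}) gives $\|x_k-x\|\ge\|y_*\|-\|y_k\|\ge0.9\|y_*\|\ge0.4\|x\|$.

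Proof of (iii): In Theorem \ref{freethm} we have $\Lambda=O(n)$, $\|x_*\|^2=O(n)$ and $E=O(n)$. This gives the first claim. By the Marchenko--Pastur theorem \cite{MP}, the empirical distribution of the singular values of $W/\sqrt n$ converges in probability to a law with no atom at $0$. In the low-rank family, interlacing under a rank-one perturbation then gives $\sigma_*\ge\sigma_{\lceil n/2\rceil+1}(W)=\Omega(\sqrt n)$. So $\sigma_*^2/\Lambda=\Omega(1)$, and the second claim follows.
\end{proof}

\begin{remark}
With dense matrix-vector products, $\gamma n$ iterations cost $\Omega(n^3)$ operations, the order of Gaussian elimination. The nonzero mean of the entries is responsible. For standard Gaussian $A$ and $x$, and fixed $\theta>1$, we have $\|A\|=O(\sqrt n)$ and $\|x\|<\theta\sqrt n$ with probability tending to one. Theorem \ref{upper}(i) then gives $O(\tau^{-2})$ iterations for residual $\tau n$.
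\end{remark}

\section*{Concluding Remarks}
We have shown that none of the three complexity bounds of the Triangle Algorithm for linear systems can be improved in order, in terms of the quantities in which it is stated. The quadratic dependence on $\|A\|$ is attained for almost every admissible scaled radius on large uniform random systems. It comes from holding the radius fixed: once both coefficients of the step are optimized, the dominant singular value drops out of the bound.

The results have two limitations. First, the constants depend on $a$ and we have not estimated them. By Proposition \ref{exception} and continuity of the first three steps, they cannot be uniform on $G$. Our theorems therefore do not contradict the timings reported in \cite{KLZ} for $n\le2000$. Second, for Algorithm 2 with $r_0<\|x_*\|$ we have treated only the systems of Theorem \ref{alg2}, and Theorem \ref{random} makes no claim for such initial radii. It would be interesting to extend Theorem \ref{random} to that case, and to find the speed of the algorithm after the locked phase has ended.

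\begin{thebibliography}{99}
\bibitem{Akaike} H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. {\it Ann. Inst. Statist. Math.}, 11:1--16, 1959.
\bibitem{AL} O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. {\it Numer. Math.}, 48:499--523, 1986.
\bibitem{CC} M. D. Canon and C. D. Cullum. A tight upper bound on the rate of convergence of the Frank--Wolfe algorithm. {\it SIAM J. Control}, 6:509--516, 1968.
\bibitem{DK} A. A. Dzhalilov and K. M. Khanin. On an invariant measure for homeomorphisms of a circle with a point of break. {\it Funct. Anal. Appl.}, 32:153--161, 1998.
\bibitem{DLM} A. Dzhalilov, I. Liousse, and D. Mayer. Singular measures of circle homeomorphisms with two break points. arXiv:0707.3528, 2007.
\bibitem{FW} M. Frank and P. Wolfe. An algorithm for quadratic programming. {\it Naval Res. Logist. Quart.}, 3:95--110, 1956.
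\bibitem{Gilbert} E. G. Gilbert. An iterative procedure for computing the minimum of a quadratic form on a convex set. {\it SIAM J. Control}, 4:61--80, 1966.
\bibitem{GL} B. Grimmer and N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.
\bibitem{Halbey} J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato, and S. Pokutta. Lower bounds for Frank--Wolfe on strongly convex sets. arXiv:2602.04378, 2026.
\bibitem{Herman} M. R. Herman. Sur la conjugaison diff\'erentiable des diff\'eomorphismes du cercle \`a des rotations. {\it Publ. Math. IH\'ES}, 49:5--233, 1979.
\bibitem{Jaggi} M. Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. In {\it Proc. ICML}, 2013.
\bibitem{Kal15} B. Kalantari. A characterization theorem and an algorithm for a convex hull problem. {\it Ann. Oper. Res.}, 226:301--349, 2015.
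\bibitem{Kal23} B. Kalantari. A family of iteration functions for general linear systems. arXiv:2304.04940, 2023.
\bibitem{KLZ} B. Kalantari, C. Lau, and Y. Zhang. A geometric algorithm for solving linear systems. arXiv:2004.12978, 2020.
\bibitem{KH} A. Katok and B. Hasselblatt. {\it Introduction to the Modern Theory of Dynamical Systems}. Cambridge University Press, 1995.
\bibitem{KV} K. M. Khanin and E. B. Vul. Circle homeomorphisms with weak discontinuities. {\it Adv. Soviet Math.}, 3:57--98, 1991.
\bibitem{MP} V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. {\it Math. USSR-Sb.}, 1:457--483, 1967.
\bibitem{Paq} C. Paquette, B. van Merri\"enboer, E. Paquette, and F. Pedregosa. Halting time is predictable for large models: a universality property and average-case analysis. arXiv:2006.04299, 2020.
\bibitem{Pok} S. Pokutta. Lower bounds for randomized linear-oracle optimization over strongly convex sets. arXiv:2610.13590, 2026.
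\bibitem{Tem} V. N. Temlyakov. Relaxation in greedy approximation. {\it Constr. Approx.}, 28:1--25, 2008.
\bibitem{Ver} R. Vershynin. {\it High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}
\end{document}
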